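# The Sample Complexity of Disentanglement with Temporal Sparse Coding: Minimax Rates for Smooth Generators and a Phase Transition at Shape 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Klindt et al. (2021) proved that Gaussian factors with generalized Laplace transitions of any shape $\alpha<2$ are identifiable up to permutations and sign flips. We determine how much of this guarantee survives with $n$ independent, noiseless pairs of frames. We assume a known number $d\ge2$ of factors, and a generator that is $\beta$-Hölder with a $\beta$-Hölder left inverse, where $\beta>1$. The minimax error for recovering the factors up to permutation and monotone maps is of order $n^{-\beta/(2\beta+d)}$ for $1/2<\alpha<2$. It gains a logarithm at $\alpha=1/2$ and becomes $n^{-\beta/((1+2\alpha)\beta+d)}$ for $\alpha<1/2$. Recovery up to sign flips costs an additional $n^{-1/2}$. The two standard notions of disentanglement therefore have different rates exactly when $(1-2\alpha)\beta>d$. The lower bounds hold even when the prior is known. They are attained by a contrastive estimator, defined by exhaustive search, that needs only a compact range for the parameters of the prior. The shapes reported for natural video, $0.44$ to $0.69$, lie on both sides of the transition.

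## 1 Introduction

An identifiability theorem says that unlimited data determine the factors behind a signal. Klindt et al. (2021) obtained such a theorem from a property of natural video: the position and size of an object usually change very little between frames, and occasionally change a lot. They modelled these steps by a density proportional to $\exp(-\lambda|t|^\alpha)$ and measured $\alpha\approx0.5$.

Their theorem improved on earlier nonlinear ICA in two ways. It covers shapes $\alpha\le1$, and it leaves only a sign flip undetermined for each factor, where earlier results left an arbitrary monotone map. However, it gives the same conclusion for every $\alpha<2$ and requires an exact match of distributions. Their Section 3.4 leaves open the effect of finite samples and imperfect fits.

Our starting point is that *the cusp of the transition density carries information about entanglement, but does not move when a factor is monotonically distorted*. Mixing two factors turns some zero steps into nonzero ones, whereas distorting one factor does not. Once the cusp is sharp enough, these two errors become detectable at different rates.

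Our contributions concern the noiseless model of Klindt et al., with Hölder generators that have Hölder left inverses. We prove lower bounds for both notions of recovery that apply to every estimator (Theorem 1). We match them up to constants for every $\alpha\in(0,2)$, including the critical logarithm, with data on an unknown manifold and with $(\alpha,\lambda)$ known only to lie in a compact range (Theorem 2). We show that maximum likelihood with the Laplace prior used in practice cannot beat $n^{-1/2}$, even when it only has to find a rotation of the plane (Proposition 3). The main tool is a quantitative identifiability theorem with the optimal modulus (Theorem 4 and Corollary 5).

## 2 Related Work – Finite Samples and Irregular Models

Nonlinear ICA from independent observations is not identifiable. One obstruction is the radius-dependent rotation of Hyvärinen and Pajunen (1999), and our lower bound uses many small copies of it. Temporal dependence restores identifiability up to elementwise maps, as Hyvärinen and Morioka (2017) showed with permutation-contrastive learning (PCL). After Klindt et al., Zimmermann et al. (2021) and Matthes et al. (2023) treated generalized Laplace conditionals with contrastive losses. Manring and Huang (2026) use kinks in source densities to identify analytic generators. These are all population results.

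For finite samples, Lyu and Fu (2022) bound a cross-derivative measure of entanglement under differentiability assumptions that exclude cusps. Jiang (2026) reports a sample complexity of order $\varepsilon^{-2}$, assuming a smooth loss and an encoder class with Rademacher complexity of order $n^{-1/2}$. Approximate identifiability is known for nearly isometric generators (Buchholz and Schölkopf, 2024), and up to rotation for Gaussian transitions (Klindt, LeCun and Balestriero, 2026). Wu (2026) proves stability for a class of bounded complexity, without an explicit modulus. To our knowledge, no minimax rate was known for the temporal sparse model.

The exponent $1+2\alpha$ is classical in estimating the location of a cusp (Prakasa Rao, 1968; Ibragimov and Has'minskii, 1981). Irregular noise also accelerates nonparametric regression (Baraud, Birgé and Sart, 2017). In those problems the variable that carries the cusp is observed. Here it is hidden by an unknown nonlinear map, and we must rule out that errors in different units compensate for one another.

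Our estimator is a version of PCL based on pairwise conditioning (Liang and Qin, 2000). Its analysis replaces the cross-derivatives of Hyvärinen and Morioka by differences over rectangles. It also uses the negative type of $|t|^\alpha$ (Schoenberg, 1938).

## 3 Theory

### 3.1 Generative Model

Write $|\cdot|$ for the Euclidean norm and $\|v\|_a^a=\sum_i|v_i|^a$. Fix $N\ge d\ge2$, $\alpha\in(0,2)$ and $\lambda>0$. We observe $n$ independent copies of
$$
(x,x')=(g(z),g(z')),\qquad z\sim\mathcal N(0,I_d),\qquad p(z'\mid z)\propto\exp(-\lambda\|z'-z\|_\alpha^\alpha). \tag{1}
$$

Fix $L\ge2$ and $\beta>1$, and put $\beta_0=\lceil\beta\rceil-1$. Let $\mathcal H_L$ consist of the maps $u$ with $|u(0)|\le L$ whose derivatives of orders $1,\dots,\beta_0$ have operator norm at most $L$, and whose derivative of order $\beta_0$ is $(\beta-\beta_0)$-Hölder with constant $L$. The classes of encoders and generators are
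$$
\mathcal F=\mathcal H_L(\mathbb R^N,\mathbb R^d),\qquad 
\mathcal G=\{g\in\mathcal H_L(\mathbb R^d,\mathbb R^N): f^*\circ g=\mathrm{id}\text{ for some }f^*\in\mathcal F\}.
$$

We score a measurable encoder $f:\mathbb R^N\to\mathbb R^d$ by
$$
\ell_{\rm mon}(f,g)=\min_\pi\sum_{i=1}^d\ \inf_{\psi\text{ monotone}}\mathbb E\,\big|\psi\big(f_{\pi(i)}(g(z))\big)-z_i\big|,
$$
where $\pi$ ranges over permutations. The loss $\ell_\pm$ is defined in the same way with $\psi\in\{\mathrm{id},-\mathrm{id}\}$. These losses correspond to the conclusions of Hyvärinen and Morioka and of Klindt et al., respectively.

For $0<t\le1$ define
$$
\omega_a(t)=t^2\Big(1+\int_t^1s^{2a-2}\,ds\Big),\qquad \omega_a(0)=0,\qquad \omega=\omega_\alpha .
$$
Let $\delta_n\in(0,1]$ solve $n\,\omega(\delta_n)=\delta_n^{-d/\beta}$. Up to constant factors:

| Shape | $\omega(t)$ | $\delta_n$ |
|---|---|---|
| $0<\alpha<1/2$ | $t^{1+2\alpha}$ | $n^{-\beta/((1+2\alpha)\beta+d)}$ |
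| $\alpha=1/2$ | $t^2\log(e/t)$ | $(n\log (en))^{-\beta/(2\beta+d)}$ |
| $1/2<\alpha<2$ | $t^2$ | $n^{-\beta/(2\beta+d)}$ |

Finally, fix a rectangle $\Theta=[a_-,a_+]\times[l_-,l_+]\subset(0,2)\times(0,\infty)$ containing $(\alpha,\lambda)$. Constants $c,C>0$ may depend on $d,N,\beta,L,\alpha,\lambda,\Theta$, but not on $n$ or $g$.

### 3.2 Minimax Lower Bound

**Theorem 1.** *In model (1), for every $n\ge1$ and every estimator $\hat f$, even one that knows $\alpha$ and $\lambda$,*
$$
\sup_{g\in\mathcal G}\mathbb E\,\ell_{\rm mon}(\hat f,g)\ge c\,\delta_n,\qquad 
\sup_{g\in\mathcal G}\mathbb E\,\ell_\pm(\hat f,g)\ge c\,(\delta_n+n^{-1/2}).
$$

The proof is in Appendix A.2. It divides the unit cube into small cells and either applies a volume-preserving twist to each cell or leaves the cell alone. Different patterns of twists put the data points in different orders, and no monotone readout can repair this. All generators in $\mathcal G$ are injective and differentiable, so the bounds also hold for the larger class of Klindt et al.

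**Intuition.** Suppose entanglement shifts a measured step by $\delta$. A fraction of about $\delta$ of all steps lies within $\delta$ of zero, and there the log-density changes by about $\delta^\alpha$. These steps contribute information $\delta^{1+2\alpha}$, while steps of ordinary size contribute $\delta^2$. The cusp dominates when $\alpha<1/2$. A smooth generator has about $\delta^{-d/\beta}$ degrees of freedom at accuracy $\delta$, which gives the equation for $\delta_n$. A smooth monotone distortion of size $\delta$ leaves the cusp in place and yields information $\delta^2$ at every shape. This accounts for the term $n^{-1/2}$.

### 3.3 Swap-Contrastive Estimator

Take two independent pairs, with latents $(z,z')$ and $(w,w')$, and exchange their second frames with probability $1/2$. The task is to predict whether the pairs were left intact. For $h:\mathbb R^d\to\mathbb R^d$ and $(a,l)\in\Theta$, put
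$$
\Lambda_{h,a,l}=l\big(\|h(z)-h(w')\|_a^a+\|h(w)-h(z')\|_a^a-\|h(z)-h(z')\|_a^a-\|h(w)-h(w')\|_a^a\big).
$$
By Bayes' rule, the true log-odds at the presented points are $\Lambda_*=\Lambda_{\mathrm{id},\alpha,\lambda}$. For $h=f\circ g$, the quantity $\Lambda_{h,a,l}$ can be computed from the encoded frames, and no Jacobian appears. With $\varsigma$ the logistic function, the excess squared prediction error is
$$
\eta^2(h,a,l)=\mathbb E\big(\varsigma(\Lambda_{h,a,l})-\varsigma(\Lambda_*)\big)^2 .
$$
An exchange negates both logits, so this expectation may be taken over intact pairs.

Write $\langle x\rangle=1+|x|$. Fix a countable subset of $\mathcal F$ that is dense for locally uniform convergence. Split the data into four blocks of $n_0=\lfloor n/4\rfloor$ pairs.

1. **Candidates.** Call $f$ in the countable subset *admissible* if $|f(x)-f(y)|\ge|x-y|/(2L)$ for all frames $x,y$ of block 1. For each $\delta=2^{-k}$ with $0\le k\le\lceil\log_2n\rceil$, greedily choose a maximal $\delta$-separated set $\mathcal N_\delta$ of admissible encoders. Distances are measured by $\max_x|f(x)-f'(x)|/\langle x\rangle^{2\beta}$ over the frames of block 1.
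2. **Fit.** Form independent swap examples from block 2. For each $\delta$, minimize the squared prediction error over $f\in\mathcal N_\delta$ and over $(a,l)$ in a grid of mesh $1/n$ in $\Theta$.
3. **Select.** Choose among these fits by the same criterion on block 3. Call the resulting encoder $\hat f$.
4. **Calibrate.** Let $K_j(x)$ count the first frames $y$ of block 4 with $\hat f_j(y)\le\hat f_j(x)$. Put $\tilde f_j(x)=\Phi^{-1}\big((K_j(x)+1)/(n_0+2)\big)$, where $\Phi$ is the standard normal distribution function.

The procedure uses $d,\beta,L$ and $\Theta$. It is not told $\alpha$, $\lambda$ or the data manifold.

**Theorem 2.** *In model (1), for all sufficiently large $n$,*
$$
\sup_{g\in\mathcal G}\mathbb E\,\ell_{\rm mon}(\hat f,g)\le C\delta_n,\qquad 
\sup_{g\in\mathcal G}\mathbb E\,\ell_\pm(\tilde f,g)\le C(\delta_n+n^{-1/2}).
$$

The proof is in Appendix A.4. Both bounds of Theorem 1 are therefore sharp. The two rates differ exactly when $(1-2\alpha)\beta>d$. In that range, a nonparametric generator can be disentangled faster than $n^{-1/2}$.

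In practice, Klindt et al. fix the shape of their prior at $1$. For exact maximum likelihood, their SlowFlow objective, this choice can lose the faster rate even in a one-parameter problem. Let $R(\theta)$ denote rotation by $\theta$ in the first two coordinates.

**Proposition 3.** *Let $N=d=2$ and $g=\mathrm{id}$ in (1). Let $\hat\theta$ maximize the likelihood over encoders $R(\theta)$, $|\theta|\le\pi/4$, under a prior of shape $1$ and any rate. Then $\mathbb E\,\ell_{\rm mon}(R(\hat\theta),g)\ge cn^{-1/2}$ for all large $n$.*

The proof is in Appendix A.5.

### 3.4 Approximate Identifiability with the Optimal Modulus

Theorem 2 rests on a deterministic statement, in which the fitted shape and rate need not equal the true ones.

**Theorem 4.** *For each $M\ge1$ there are constants $C_0\ge3$ and $C$ with the following property. Let $\varepsilon\in(0,1]$, $(a,l)\in\Theta$ and $h\in\mathcal H_M(\mathbb R^d,\mathbb R^d)$. Suppose that $|h(z)-h(w)|\ge|z-w|/M$ whenever $|z|,|w|\le C_0\sqrt{\log(e/\varepsilon)}$. Then*
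$$
\eta^2(h,a,l)\le\omega(\varepsilon)\quad\Longrightarrow\quad\ell_{\rm mon}(h,\mathrm{id})\le C\varepsilon .
$$

The proof, in Appendix A.3, takes an alternating sum of logits over the four corners of an axis-parallel rectangle. The true logit is additive over coordinates, so it cancels. For each learned unit, four cusps remain, and they can nearly cancel only if their locations nearly agree in pairs. This forces the unit to depend mainly on one factor.

When $N=d$, we obtain a quantitative form of the theorem of Klindt et al. Write $H^2(P,\tilde P)=\int(\sqrt{dP}-\sqrt{d\tilde P})^2$.

**Corollary 5.** *Let $N=d$, $g,\tilde g\in\mathcal G$, $(a,l)\in\Theta$ and $\varepsilon\in(0,1]$. Let $P$ and $\tilde P$ be the laws of a pair of frames under $(g,\alpha,\lambda)$ and $(\tilde g,a,l)$. If $H^2(P,\tilde P)\le\omega(\varepsilon)$, then $\ell_{\rm mon}(\tilde g^{-1},g)\le C\varepsilon$. Conversely, for every small $\varepsilon$ there are such generators, with $(a,l)=(\alpha,\lambda)$, for which $H^2(P,\tilde P)\le\omega(\varepsilon)$ and $\ell_{\rm mon}(\tilde g^{-1},g)\ge c\varepsilon$.*

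## 4 Rates at the Shapes of Natural Transitions

By Theorems 1 and 2, reaching $\ell_{\rm mon}\le\varepsilon$ in expectation over $\mathcal G$ takes on the order of $\varepsilon^{-d/\beta}/\omega(\varepsilon)$ pairs. Throughout $1/2<\alpha<2$, extra sparsity changes only the constant. Laplace transitions and nearly Gaussian ones thus have the same exponent.

Klindt et al. (2021, Appendix G.1) report these fitted shapes:

| Dataset | Area | Horizontal position | Vertical position |
|---|---|---|---|
| YouTube-VOS | 0.44 | 0.52 | 0.55 |
| KITTI-MOTS | 0.45 | 0.59 | 0.69 |

In both datasets, area falls below the threshold and position falls above it. The gain so close to the threshold is modest. At $\alpha=0.44$, the factor $\varepsilon^{-2}$ becomes $\varepsilon^{-1.88}$. Sparser processes gain more. For $\alpha=1/4$, $d=2$ and $\beta=8$, the rate is $n^{-4/7}$ up to monotone maps and $n^{-1/2}$ up to sign flips.

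This comparison is only indicative. Our model has one shape for all factors and an exact cusp, while real measurements are dependent and have finite resolution. We report no experiments.

## 5 Conclusion

For smooth, noiseless generators with smooth left inverses, we have determined the minimax rates of temporal sparse disentanglement. Identifiability holds for all $\alpha<2$, but sparsity improves the exponent only below $\alpha=1/2$. The stronger conclusion of recovery up to sign flips is limited to $n^{-1/2}$ at every shape.

Our estimator is not computationally efficient, and we have not tracked how the constants depend on dimension or frame rate. These questions, and the effect of observation noise, remain open here.

# Appendix

## A Formal Methods

| Symbol | Meaning |
|---|---|
| $B_R$ | closed ball of radius $R$ about the origin |
| $\gamma$ | standard Gaussian density on $\mathbb R^d$ |
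| $s\wedge t$ | $\min(s,t)$ |
| $p,\ q$ | the exponents $1+\alpha/4$ and $1+\alpha/2$ |
| $e_\delta(t)$ | $\delta(\lvert t\rvert+\delta)^{\alpha-1}$, for $0<\delta\le1$ |

We use three standard results.

**Testing** (Tsybakov, 2009, Theorems 2.2 and 2.5, Lemma 2.9). Suppose parameters $\theta_0,\dots,\theta_J$ are $2s$-separated in a pseudometric, with data laws $P_0,\dots,P_J$. Suppose either that $J\ge2$ and $\mathrm{KL}(P_j\|P_0)\le\frac1{16}\log J$ for all $j$, or that $J=1$ and $\mathrm{KL}(P_1\|P_0)\le1$. Then every estimator has maximal expected error at least $cs$. Also, for $m\ge8$, the cube $\{0,1\}^m$ contains the origin and at least $2^{m/8}$ further points, all at mutual Hamming distance at least $m/8$.

**Entropy** (Kolmogorov and Tikhomirov, 1959). A ball in the $\beta$-Hölder space on $B_1\subset\mathbb R^d$ has a uniform $\delta$-cover of log-cardinality at most $C\delta^{-d/\beta}$.

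**Least squares** (Györfi et al., 2002, Theorem 7.1). Suppose the labels and $J$ fixed predictors take values in $[0,1]$. The least-squares choice from $m$ i.i.d. examples has expected excess risk at most twice the smallest excess risk plus $C(1+\log J)/m$.

### A.1 Two Lemmas on Cusps

**Lemma A.**

1. *The ratio $\omega_a(t)/t$ is nondecreasing, and $t^2\le\omega_a(t)\le t$.*
2. *For $0<\varepsilon\le t\le1$, we have $\omega(t)/\omega(\varepsilon)\ge c(t/\varepsilon)^q$.*
3. *We have $\omega_a(t)\ge t^{2\max(a-\alpha,0)}\omega(t)$.*
4. *If $K\ge1$ and $|v|\le K\delta$, then $\big||t+v|^\alpha-|t|^\alpha\big|\le CK^2e_\delta(t)$. Also $e_\delta(t)\le\langle t\rangle^{\alpha/2}$.*
5. *For fixed $b>0$ and $m\ge0$,*
$$
\iint(\langle u\rangle+\langle v\rangle)^m\,e^{-b|u|^\alpha-b|v|^\alpha}\,e_\delta(u_i-v_i)^2\,du\,dv\le C\omega(\delta).
$$

*Proof.* Put $I=\int_t^1s^{2a-2}ds$. Then $t^{2a-1}=1+(1-2a)I$, so $(\omega_a(t)/t)'=2aI\ge0$. Together with $\omega_a(1)=1$, this gives part 1. Part 2 follows from the table in Section 3.1, since $q<\min(1+2\alpha,2)$. Part 3 follows by comparing integrands.

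For part 4, use the mean value theorem if $|t|\ge2K\delta$, and bound both terms separately otherwise. In either case the difference is at most $CK\delta(|t|+K\delta)^{\alpha-1}\le CK^2e_\delta(t)$. Moreover, $e_\delta\le1$ if $\alpha\le1$, and $e_\delta(t)\le\langle t\rangle^{\alpha-1}$ if $\alpha>1$.

For part 5, the image of the weight under $(u,v)\mapsto u_i-v_i$ has a bounded density and finite moments. Now use $\int_{-1}^1e_\delta^2\le C\omega(\delta)$, and $e_\delta(t)\le\delta\langle t\rangle$ for $|t|\ge1$. ∎

**Lemma B (four cusps).** *Fix $r\in(0,1]$. Let $a\in[a_-,a_+]$, and let $u_1,\dots,u_4\in\mathbb R$ satisfy $|u_2-u_4|\ge r$. Let $J$ be a bounded interval containing every $[u_k-1,u_k+1]$, and put*
$$
F(t)=|u_1-t|^a-|u_2-t|^a-|u_3-t|^a+|u_4-t|^a .
$$
*Then $\inf_{b\in\mathbb R}\int_J(F-b)^2\ge c\,\omega_a(|u_1-u_2|\wedge1)$, where $c$ depends only on $r,a_-,a_+$.*

*Proof.* Let $\mu$ be the signed measure with masses $+1,-1,-1,+1$ at $u_1,\dots,u_4$. We use the Sobolev norm
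$$
\|\mu\|^2=\int|\hat\mu(s)|^2(1+s^2)^{-1-a}\,ds .
$$

We first show that $\|\mu\|\le C\|F-b\|_{L^2(J)}$. Let $\zeta\ne0$ be even, smooth and supported in $[-1,1]$, with $\hat\zeta\ge0$. The convolution square of an even bump will do. Let $\chi$ be the product of $\zeta$ and the inverse Fourier transform of $(1+s^2)^{-(1+a)/2}$. Then $\hat\chi$ is a multiple of the convolution of this weight with $\hat\zeta$. Peetre's inequality $1+s^2\le2(1+t^2)(1+(s-t)^2)$ gives
$$
\hat\chi(s)\asymp(1+s^2)^{-(1+a)/2},
$$
uniformly in $a$.

The function $\nu=\mu*\chi$ is supported in $J$, has integral zero, and satisfies $\|\nu\|_{L^2}\le C\|\mu\|$. We have $|t|^a=c_a\int(1-\cos st)|s|^{-1-a}ds$, where $c_a$ is positive and continuous on $(0,2)$. By Fubini's theorem,
$$
\Big|\int_J(F-b)\,\nu\Big|=c_a\int|\hat\mu(s)|^2\,\hat\chi(s)\,|s|^{-1-a}\,ds\ge c\|\mu\|^2 .
$$
Cauchy–Schwarz proves the claim.

It remains to bound $\|\mu\|$ from below. Let $\phi_{y,\rho}$ be a translate of a fixed smooth bump with values in $[0,1]$, equal to $1$ within $\rho/2$ of $y$ and to $0$ at distance at least $\rho$. By duality and Peetre's inequality, both $|\int\phi_{y,\rho}\,d\mu|$ and $\|\phi_{y,\rho}\mu\|$ are at most $C_\rho\|\mu\|$. There are three cases.

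- If $|u_3-u_2|<r/2$, then $\int\phi_{u_4,r/2}\,d\mu\ge1$, so $\|\mu\|\ge c$.
- If $|u_1-u_2|\ge r/4$, then $\int\phi_{u_2,r/4}\,d\mu\le-1$, so $\|\mu\|\ge c$.
- Otherwise $\phi_{u_2,r/2}\,\mu$ consists of mass $+1$ at $u_1$ and mass $-1$ at $u_2$. With $t=|u_1-u_2|$, which we may assume positive,
$$
\|\mu\|^2\ge c\int\frac{\sin^2(st/2)}{(1+s^2)^{1+a}}\,ds\ge ct^2\Big(1+\int_1^{1/t}s^{-2a}ds\Big)=c\,\omega_a(t).
$$

Since $\omega_a\le1$, the lemma follows in every case. ∎

### A.2 Proof of Theorem 1

Padding the generators with zeros reduces the problem to $N=d$.

**Construction.** Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,\infty)$. Let $k$ be a large integer, let $\delta=k^{-\beta}$, and let $b\in(0,1]$ be a small constant. Divide $[0,1]^d$ into $k^d$ cubes of side $1/k$. For $\tau\in\{0,1\}^{k^d}$, define on the cube with centre $o$
$$
f_\tau(x)=o+R\big(\tau_o\,b\,k^{1-\beta}\,\vartheta(k|x-o|)\big)(x-o),
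$$
and let $f_\tau$ be the identity elsewhere. Within each cube, this map rotates spheres about $o$ rigidly. It therefore preserves volume and maps the cube onto itself. Its inverse is obtained by negating the angles, and $|f_\tau(x)-x|\le\delta$.

Put $t=bk^{1-\beta}$. On a twisted cube,
$$
f_\tau(x)-x=b\,\delta\,v(k(x-o)),\qquad v(y)=t^{-1}\big(R(t\vartheta(|y|))-I\big)y .
$$
Each derivative of $v$ is bounded uniformly in $0<|t|\le1$. So the $j$-th derivatives of $f_\tau-\mathrm{id}$ and $f_\tau^{-1}-\mathrm{id}$ are at most $Cbk^{j-\beta}$ for $j\le\beta_0+1$. Interpolating between orders $\beta_0$ and $\beta_0+1$ bounds the Hölder seminorms by $Cb$. Hence $g_\tau=f_\tau^{-1}\in\mathcal G$ when $b$ is small.

**Information.** Let $P_\tau$ be the law of one pair, and let $\xi=x'-x$. All Jacobian determinants equal one. By Lemma A.4, the function $W=\log(dP_\tau/dP_0)$ satisfies
$$
|W|\le C\delta+C\sum_ie_\delta(\xi_i)\le C\langle\xi\rangle^{\alpha/2}.
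$$
The density of $P_0$ times $e^{2|W|}$ is thus at most $C\exp(-c|x|^\alpha-c|x'|^\alpha)$. Lemma A.5 gives
$$
\mathrm{KL}(P_\tau\|P_0)\le\mathbb E_0(e^W-1)^2\le\mathbb E_0W^2e^{2|W|}\le C\omega(\delta). \tag{2}
$$

**A pseudometric below the loss.** Let $S=[0,2]^d$. For real functions $u,v$, let $\kappa(u,v)$ be the Lebesgue measure of
$$
\{(x,y)\in S^2:\operatorname{sgn}(u(x)-u(y))\ne\operatorname{sgn}(v(x)-v(y))\}.
$$
For encoders, put $\bar\kappa(f,f')=\min\sum_i\kappa(s_if_{\pi(i)},f'_i)$, where the minimum is over permutations $\pi$ and signs $s_i$. Signed permutations preserve $\sum_i\kappa$ when applied to both arguments, so $\bar\kappa$ is a pseudometric.

Let $v=f_{\tau,i}$, let $\psi$ be nondecreasing, and put $E=|\psi(u)-v|$. The two signs agree whenever $|v(x)-v(y)|>E(x)+E(y)$. Since $v$ maps the uniform law on $S$ to the uniform law on $[0,2]$,
$$
\kappa(u,v)\le C\int_S|\psi(u)-v| . \tag{3}
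$$
For nonincreasing $\psi$, the same bound holds for $\kappa(-u,v)$. The density of $x$ is bounded below on $S$, uniformly in $\tau$. Thus $\bar\kappa(f,f_\tau)\le C\ell_{\rm mon}(f,g_\tau)$ for every $f$.

**Separation.** Suppose $\tau$ and $\tau'$ differ in at least $k^d/8$ places. Take $x\in[0,1]^d$ and $y\in S$ with $y_2>1$, so that both maps fix $y$. Their first coordinates order $x$ and $y$ differently whenever $y_1$ lies between $f_{\tau,1}(x)$ and $f_{\tau',1}(x)$. Therefore
$$
\kappa(f_{\tau,1},f_{\tau',1})\ge\int_{[0,1]^d}|f_{\tau,1}-f_{\tau',1}|\ge c\delta .
$$
For the last inequality, consider the central ball of radius $1/(4k)$ in a cube where the patterns differ. There the difference is linear in $x-o$ with gradient norm $2\sin(t/2)$, so the ball contributes at least $c\delta k^{-d}$.

By (3), each $f_{\tau,i}$ is within $C\delta$ of the coordinate $x_i$ in $\kappa$. Any nontrivial signed permutation therefore gives a sum of at least $c-C\delta$. So $\bar\kappa(f_\tau,f_{\tau'})\ge c\delta$ for large $k$.

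Take $k=\lceil A\delta_n^{-1/\beta}\rceil$ with $A$ a large constant. Then $c\delta_n\le\delta\le\delta_n$. By (2), the divergence for $n$ pairs is at most $C\delta_n^{-d/\beta}\le CA^{-d}k^d$. The testing bound proves the first inequality.

**The term $n^{-1/2}$.** Compare the identity with the generator whose inverse is
$$
f(x)=(x_1+t\,\vartheta(|x_1|),x_2,\dots,x_d),\qquad t=c_1n^{-1/2}.
$$
Both lie in $\mathcal G$ for small $c_1$. This encoder multiplies each step in the first coordinate by $1+O(t)$. It changes the Gaussian and Jacobian terms of the log-density by $O(t)$. Thus $|W|\le Ct(1+|\xi_1|^\alpha)$, and the first two inequalities in (2) bound the divergence by $Ct^2$ for small $t$.

The two encoders are at distance at least $ct$ in the pseudometric $\min_{\pi,s}\sum_i\int_S|s_if_{\pi(i)}-f_i'|$. Under either hypothesis, the distance to the true encoder is at most $C\ell_\pm$. The two-point testing bound gives risk at least $cn^{-1/2}$. Since $\ell_\pm\ge\ell_{\rm mon}$, the second inequality follows. ∎

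### A.3 Proofs of Theorem 4 and Corollary 5

Here constants may also depend on $M$. Taking $\psi=0$ shows that $\ell_{\rm mon}\le d$, so we may assume that $\varepsilon$ is small. After a translation, $h(0)=0$. Put
$$
C_1=M(M+1)\sqrt d,\qquad C_0=6C_1,\qquad R_0=C_0\sqrt{\log(e/\varepsilon)} .
$$
For $R\le R_0$, the map $h$ is injective on $B_R$ and has norm at least $R/M$ on its boundary. Invariance of domain gives
$$
h(B_R)\supset B_{R/M}. \tag{4}
$$

**Step 1: from probabilities to logits.** The event $w,w'\in B_1$ has probability at least $c$. We can therefore fix $w,w'\in B_1$ such that the conditional expectation of $(\varsigma(\Lambda_{h,a,l})-\varsigma(\Lambda_*))^2$ is at most $C\omega(\varepsilon)$. For suitable functions $U$ and $V$,
$$
D(z,z'):=\Lambda_*-\Lambda_{h,a,l}=l\|h(z)-h(z')\|_a^a-\lambda\|z-z'\|_\alpha^\alpha+U(z)+V(z').
$$
For $R\ge1$ and $z,z'\in B_R$, both logits have absolute value at most $CR^{a_+}$, and $p(z'\mid z)\ge e^{-CR^{a_+}}$. Since $\varsigma'(t)\ge e^{-|t|}/4$,
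$$
\int_{B_R}\int_{B_R}D(z,z')^2\,dz'\,\gamma(z)\,dz\le e^{CR^{a_+}}\omega(\varepsilon). \tag{5}
$$

**Step 2: the fitted cusp is sharp enough.** We claim that
$$
\omega_a(t)\ge c\,\omega(t)\qquad\text{for }\varepsilon\le t\le1. \tag{6}
$$
This is immediate if $\alpha>1/2$ or $a\le\alpha$. Otherwise put $a'=a\wedge1$, so that $a'>\alpha$.

Fix $z\in[3,4]^d$ and $z'_2,\dots,z'_d\in[0,1]$, and set $z_1'=z_1+t$ with $t\in[0,1]$. As a function of $t$, we have $D=-\lambda t^\alpha+G(t)$, where $G$ is $a'$-Hölder with constant $C$. Indeed, $h$ is Lipschitz, and the term $|z_1'-w_1|^\alpha$ stays away from its cusp.

Let $\sigma=c_0^{1/(a'-\alpha)}$, where $c_0\le1/3$ is a small constant. Then $\sigma\le1/3$, and for $0\le t\le\sigma$,
$$
|D(t+2\sigma)-D(t)|\ge\lambda(2^\alpha-1)\sigma^\alpha-C\sigma^{a'}\ge c\sigma^\alpha .
$$
Hence $\int_0^1D^2dt\ge c\sigma^{1+2\alpha}\ge c\sigma^2$. Integrating over the fixed variables and using (5) gives $\sigma^2\le C\varepsilon$. It follows that
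$$
a-\alpha\le4(a'-\alpha)\le C/\log(1/\varepsilon).
$$
Lemma A.3 now gives (6).

**Step 3: rectangles.** Fix a unit $j$, and write $u=h_j$ and $r=1/(4dM)$. By (4), $u$ takes both values $\pm1/(2M)$ in $B_{1/2}$. Since $u$ is $M$-Lipschitz, its values at two independent Gaussian points differ by at least $1/(2M)$ with probability at least $c$. Change one coordinate at a time to pass from one point to the other. This shows that there is an index $i=i(j)$ whose resampling changes $u$ by at least $2r$ with probability at least $c$.

Write a standard Gaussian point as $(A,Y)$, where $A$ is coordinate $i$ and $Y$ collects the others. Let $(A',Y')$ be an independent copy. We have shown that
$$
\mathbb P\big(|u(A,Y')-u(A',Y')|\ge2r\big)\ge c. \tag{7}
$$
Consider the four standard Gaussian points
$$
v_1=(A,Y),\quad v_2=(A,Y'),\quad v_3=(A',Y),\quad v_4=(A',Y'),
$$
with signs $(s_k)=(+,-,-,+)$. In each coordinate, $v_1,v_4$ take the same two values as $v_2,v_3$. So $\sum_ks_k\|v_k-z'\|_\alpha^\alpha=0$. The terms $V(z')$ also cancel, which leaves
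$$
\sum_ks_kD(v_k,z')=l\sum_{m=1}^dF_m(h_m(z'))+b_0,\qquad F_m(t)=\sum_ks_k|h_m(v_k)-t|^a,
$$
where $b_0$ does not depend on $z'$.

Let $1\le R\le R_0/C_1$, let $E_R=\{\max_k|v_k|\le R\}$, and let $J=[-MR-1,MR+1]$. By (4), $J^d\subset h(B_{C_1R})$. Changing variables and using $|\det Dh|\le M^d$,
$$
l^2\inf_b\int_J(F_j-b)^2\le\int_{J^d}\Big(l\sum_mF_m(y_m)+b_0\Big)^2dy\le4M^d\sum_k\int_{B_{C_1R}}D(v_k,z')^2\,dz'.
$$
Define
$$
X=\mathbf 1\{|u(v_2)-u(v_4)|\ge r\}\,\big(|u(v_1)-u(v_2)|\wedge1\big).
$$
On $E_R$, Lemma B applies to $F_j$ whenever $X>0$. Taking expectations and using (5) gives
$$
\mathbb E[\mathbf 1_{E_R}\,\omega_a(X)]\le e^{CR^{a_+}}\omega(\varepsilon).
$$
By (6) and Lemma A.2, $(X/\varepsilon)^q\le1+C\omega_a(X)/\omega(\varepsilon)$. Hence $\mathbb E[\mathbf 1_{E_R}(X/\varepsilon)^q]\le e^{CR^{a_+}}$.

We also have $\mathbb P(E_R^c)\le Ce^{-R^2/4}$. For integer $R$, Hölder's inequality gives
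$$
\mathbb E\big[\mathbf 1_{E_R\setminus E_{R-1}}(X/\varepsilon)^p\big]\le C\exp\big(CR^{a_+}-(1-p/q)(R-1)^2/4\big).
$$
These bounds are summable because $a_+<2$ and $p<q$. The complement of $E_{\lfloor R_0/C_1\rfloor}$ has probability at most $C\varepsilon^2$, and $X\le1$. Therefore
$$
\mathbb EX^p\le C\varepsilon^p. \tag{8}
$$

**Step 4: each unit nearly depends on one factor.** Let $\varrho(y)=\mathbb P(|u(A,y)-u(A',y)|\ge2r)$. For every real $b$, the triangle inequality gives $\mathbb P(|u(A',y)-b|\ge r)\ge\varrho(y)/2$. Integrating over $A'$ in (8) yields
$$
\mathbb E\big[\varrho(Y')\,(|u(A,Y)-u(A,Y')|\wedge1)^p\big]\le C\varepsilon^p .
$$
By (7), $\mathbb E\varrho(Y')\ge c$. So some $y_0$ satisfies $\mathbb E(|u(A,Y)-u(A,y_0)|\wedge1)^p\le C\varepsilon^p$.

Since $\mathbb P(|Y|\le1)\ge c$, some $y_1$ with $|y_1|\le1$ satisfies $\mathbb E(|u(A,y_1)-u(A,y_0)|\wedge1)^p\le C\varepsilon^p$. With $\varphi(s)=u(s,y_1)$, the triangle inequality gives
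$$
\mathbb E\big(|u(A,Y)-\varphi(A)|\wedge1\big)^p\le C\varepsilon^p. \tag{9}
$$

**Step 5: permutation and monotonicity.** Put $R_1=\sqrt{(1+p)\log(1/\varepsilon)}<R_0$. Suppose that $|\partial_ku(z)|\ge1/(2dM)$ for some $k\ne i$ and $z\in B_{R_1}$. Because $\beta>1$, the gradient of $u$ is uniformly Hölder. So $|\partial_ku|\ge1/(4dM)$ on a cube of fixed side that lies within distance $1$ of $z$.

Along each segment of this cube in direction $k$, the function $u$ is monotone with slope bounded away from zero, while $\varphi(z_i)$ is constant. The left side of (9) is then at least
$$
c\,e^{-(R_1+1)^2/2}=\varepsilon^{(1+p)/2+o(1)} .
$$
This contradicts (9) for small $\varepsilon$, since $(1+p)/2<p$.

Consequently, on $B_{R_1}$, deleting all entries of $Dh$ except those at positions $(j,i(j))$ changes it by at most $1/(2M)$ in norm. The least singular value of $Dh$ is at least $1/M$, so that of the remaining matrix is at least $1/(2M)$. Thus $j\mapsto i(j)$ is a permutation, and $|\partial_{i(j)}h_j|\ge1/(2M)$ on $B_{R_1}$.

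In particular, $\varphi$ is strictly monotone on $I=[1-R_1,R_1-1]$. Let $\psi$ be its inverse on $\varphi(I)$, extended continuously by constants. Then $\psi$ is monotone and $2M$-Lipschitz, with values in $I$. Writing $T=|u(A,Y)-\varphi(A)|$,
$$
\mathbb E|\psi(u(A,Y))-A|\le2M\,\mathbb ET+2\,\mathbb E\big[|A|\mathbf 1\{A\notin I\}\big].
$$
The last term is at most $Ce^{-(R_1-1)^2/2}\le C\varepsilon$. Since $T\le M(|Y|+1)$ has bounded moments, (9) and Hölder's inequality give
$$
\mathbb ET\le\mathbb E(T\wedge1)+C\,\mathbb P(T>1)^{1/p}\le C\varepsilon .
$$
Summing over $j$ proves Theorem 4. ∎

**Proof of Corollary 5.** When $N=d$, each generator in $\mathcal G$ is bi-Lipschitz, and is onto by invariance of domain. So $h=\tilde g^{-1}\circ g$ satisfies the regularity hypotheses of Theorem 4 globally, with a fixed $M$.

Let $Q,\tilde Q$ be the densities of the four presented frames under the two models. Let $m,\tilde m$ be the conditional probabilities of "intact". A labelled example is a randomized function of two pairs, so the squared Hellinger distance between its two laws is at most $2H^2(P,\tilde P)$. Pointwise,
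$$
\sqrt Q\,|m-\tilde m|\le2\big|\sqrt{Qm}-\sqrt{\tilde Q\tilde m}\big|+2\big|\sqrt Q-\sqrt{\tilde Q}\big| .
$$
Squaring and integrating gives $\eta^2(h,a,l)\le32H^2(P,\tilde P)$. If $32\varepsilon\le1$, this is at most $\omega(32\varepsilon)$ by Lemma A.1, and Theorem 4 applies. Otherwise the conclusion is trivial.

For the converse, take $g=\mathrm{id}$ and $\tilde g=g_\tau$ from Appendix A.2, with every cube twisted. By (2), $H^2\le C\omega(\delta)$, and the separation estimate gives $\ell_{\rm mon}(f_\tau,\mathrm{id})\ge c\delta$. Choose $k$ so that $\delta=k^{-\beta}$ is comparable to a small multiple of $\varepsilon$, and use Lemma A.1. ∎

### A.4 Proof of Theorem 2

Fix $g\in\mathcal G$ with left inverse $f^*$. By the chain rule, there is a constant $M\ge8L^2$ such that $f\circ g\in\mathcal H_M$ for all $f\in\mathcal F$. Also $\langle g(z)\rangle\asymp\langle z\rangle$.

Lemma A.1 gives $1/n\le\delta_n\le1$. So one of the dyadic resolutions satisfies $\delta_n\le\delta<2\delta_n$, and we fix it. Then $\omega(\delta)\le4\omega(\delta_n)$.

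**Step 1: counting candidates.** We cover $\mathcal H_M(\mathbb R^d,\mathbb R^d)$ in the norm $\sup_z|u(z)|/\langle z\rangle^{2\beta}$. For $k\ge0$, the functions $2^{-k\beta}u(2^k\cdot)$ lie in a fixed Hölder ball on $B_1$. Approximating them within $c\delta2^{k\beta}$ gives weighted accuracy $\delta$ on $B_{2^k}\setminus B_{2^{k-1}}$, or on $B_1$ when $k=0$. This costs log-cardinality at most $C\delta^{-d/\beta}2^{-kd}$, and nothing for large $k$.

Combining the shells gives a deterministic $\delta$-cover $\mathcal U$ with $\log|\mathcal U|\le C\delta^{-d/\beta}$. The maps $f\circ g$ with $f\in\mathcal N_\delta$ are $c\delta$-separated in the same norm. Hence $\log|\mathcal N_\delta|\le C\delta^{-d/\beta}$ as well.

**Step 2: one candidate is good.** On the data, $|f^*(x)-f^*(y)|\ge|x-y|/L$. So all sufficiently close approximations of $f^*$ in the countable subset are admissible. By maximality, some $f^\circ\in\mathcal N_\delta$ is within empirical distance $2\delta$ of $f^*$. Choose $u^\circ\in\mathcal U$ within $\delta$ of $h^\circ=f^\circ\circ g$. For a constant $C_2$, every latent point of block 1 satisfies
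$$
|u^\circ(z)-z|\le C_2\delta\langle z\rangle^{2\beta}. \tag{10}
$$

For $u\in\mathcal U$, let $\rho(u)$ be the probability that (10), with $u$ in place of $u^\circ$, fails at either point of a fresh pair. A union bound gives $\mathbb P(\rho(u^\circ)>t)\le|\mathcal U|e^{-n_0t}$. Thus
$$
\mathbb E\rho(u^\circ)\le(1+\log|\mathcal U|)/n_0\le C\omega(\delta_n).
$$

Outside an event of probability at most $2\rho(u^\circ)$, the bound $|h^\circ(z)-z|\le C\delta\langle z\rangle^{2\beta}$ holds at all four points of a fresh swap example. Each of $(z,z')$, $(w,w')$, $(z,w')$ and $(w,z')$ has a density bounded by $C\exp(-c|u|^\alpha-c|v|^\alpha)$. Parts 4 and 5 of Lemma A give
$$
\eta^2(h^\circ,\alpha,\lambda)\le C\omega(\delta)+2\rho(u^\circ).
$$
On $\Theta$, the derivatives of $l|t|^a$ in $a$ and $l$ are at most $C(1+t^2)$. So rounding $(\alpha,\lambda)$ to the grid changes $\eta$ by at most $C/n$.

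Apply the least-squares inequality to block 2 and then to block 3, conditioning each time on the earlier blocks. The selected fit has excess risk $\hat\eta^2$ with
$$
\mathbb E\hat\eta^2\le C\omega(\delta_n)+C\,\frac{\delta_n^{-d/\beta}+\log n}{n}\le C\omega(\delta_n). \tag{11}
$$
The last step uses that $\delta_n^{-d/\beta}$ grows at least like a power of $n$.

**Step 3: admissible encoders are invertible on a large ball.** Let $R_n=C_0\sqrt{\log(en)}$. On $B_{R_n+2}$, the density of $z'$ is at least $\exp(-CR_n^\alpha)=n^{-o(1)}$, because $\alpha<2$. Fix $r_1\in(0,1)$. Let $\Omega$ be the event that every point of $B_{R_n+1}$ is within $r_1$ of a latent point of block 1. A union bound over a grid gives $\mathbb P(\Omega)\ge1-1/n$ for large $n$.

On $\Omega$, for every admissible $f$, the map $h=f\circ g$ satisfies
$$
|h(z)-h(w)|\ge|z-w|/(2L^2)-Cr_1\qquad(z,w\in B_{R_n+1}).
$$
Choose a constant $r_0\le1$ such that $Dh$ varies by at most $1/(16L^2)$ over distance $r_0$. Then choose $r_1$ so that $Cr_1\le r_0/(4L^2)$. Difference quotients over distances at least $r_0$ now have norm at least $1/(4L^2)$.

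A shorter segment in $B_{R_n}$ can be extended to length $r_0$ inside $B_{R_n+1}$. This changes its difference quotient by at most $1/(8L^2)$. So $|h(z)-h(w)|\ge|z-w|/M$ throughout $B_{R_n}$.

On $\Omega$, Theorem 4 therefore applies to $\hat f\circ g$ with
$$
\varepsilon=\max\big(\delta_n,\omega^{-1}(\hat\eta^2)\big)\in[1/n,1].
$$
By Lemma A.1, $\varepsilon\le\delta_n(1+\hat\eta^2/\omega(\delta_n))$. So (11) gives $\mathbb E\varepsilon\le C\delta_n$. The complement of $\Omega$ contributes at most $d/n$ to the risk. This proves the first bound.

**Step 4: calibration.** Condition on the first three blocks and assume $\Omega$. Fix a unit $j$, and put $U=\hat f_j(g(z))$ for a fresh $z$. Let $Z=\pm z_{i(j)}$, with the sign chosen so that some nondecreasing $\psi$ satisfies $\mathbb E|\psi(U)-Z|\le C\varepsilon$.

Let $V$ be the randomized probability transform of $U$. Then $V$ is uniform and $U$ is a nondecreasing function of $V$. So $(\psi(U),\Phi^{-1}(V))$ is the monotone coupling of its marginals, which minimizes expected distance. It follows that
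$$
\mathbb E|\Phi^{-1}(V)-Z|\le2\,\mathbb E|\psi(U)-Z|\le C\varepsilon. \tag{12}
$$

Define $V_1,\dots,V_{n_0}$ in the same way from block 4, and let $K=\#\{k:V_k\le V\}$. Almost surely $K=K_j(g(z))$, unless $U$ equals an atom of its law. Since $\hat f\circ g$ is bi-Lipschitz on $B_{R_n}$, the level sets of its $j$-th coordinate are null there. The exception thus has probability at most $\mathbb P(|z|>R_n)\le Cn^{-2}$.

The variable $K$ is uniform on $\{0,\dots,n_0\}$. Given $K$, the odds $V/(1-V)$ are distributed as a ratio of independent Gamma variables of shapes $K+1$ and $n_0+1-K$. A Gamma variable $G_k$ of shape $k\ge1$ satisfies $\mathbb E|\log(G_k/k)|\le Ck^{-1/2}$. Also, $\Phi^{-1}(v)$ is a Lipschitz function of $\log(v/(1-v))$. Hence
$$
\mathbb E\Big|\Phi^{-1}\Big(\frac{K+1}{n_0+2}\Big)-\Phi^{-1}(V)\Big|\le\frac{C}{n_0+1}\sum_{k=1}^{n_0+1}k^{-1/2}\le Cn^{-1/2}. \tag{13}
$$

All calibrated values are bounded by $C\sqrt{\log n}$. So the atoms and the complement of $\Omega$ together contribute at most $C\sqrt{\log n}/n$. Combining (12) and (13), summing over $j$ and taking expectations gives $\mathbb E\,\ell_\pm(\tilde f,g)\le C(\delta_n+n^{-1/2})$. ∎
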